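# Continuous Updating with Many Instruments is Student-t Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for the continuous updating estimator (CUE) requires the number of instruments $k$ to be small enough that the weighting matrix can be estimated consistently. We ask what the CUE estimates when $k$ is proportional to the sample size $n$. In a heteroskedastic linear IV model with random instruments, we show that the noise in the weighting matrix replaces each residual by the score of a Student-t distribution with $(n-k)/k$ degrees of freedom. Under reflection invariant errors the CUE is asymptotically normal, even if the errors have no mean, and we provide its variance and consistent standard errors. Instruments that are pure noise can lower this variance below Chamberlain's efficiency bound by an arbitrarily large factor. The same mechanism makes it unsafe to partial out an intercept. With a skewed regressor, doing so can make the CUE inconsistent and leave the Anderson–Rubin test without power against a fixed alternative.

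*Keywords*: continuous updating, many instruments, reflection invariance, robust estimation.
*JEL codes*: C13, C26.

## 1 Introduction

The continuous updating (CU) objective function of Hansen, Heaton and Yaron (1996) has two uses. Its value at a hypothesized parameter gives the Anderson–Rubin (AR) statistic, and its minimizer is the CUE. Boot and Ligtenberg (2023) show that when the moment conditions are reflection invariant, that is, symmetric around zero, the AR statistic remains tractable for $k$ proportional to $n$. Their results concern the objective function and its score at the true parameter. They do not describe the function elsewhere, and so do not determine its minimizer or the power of the test.

For the minimizer, the available theory needs far fewer instruments. In the heteroskedastic linear model, Newey and Windmeijer (2009) obtain consistency under $k^2/n\to0$ and normality under $k^3/n\to0$. Recent extensions also rely on a consistent weighting matrix (Wang, Chan and Ye, 2025). Under the sequences $k/n\to\lambda>0$ of Bekker (1994), the standard solution is to give up the CU weights (Hausman et al., 2012). We are not aware of a limit distribution for the CUE in this regime.

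In this paper, we derive the limit of the entire objective function and of its derivatives. Each residual enters its own weight, and with many instruments this effect does not vanish. A residual $e$ is replaced by $e/(1+ae^2)$, where $a$ depends on $\lambda$. This is the Student-t location score with $(1-\lambda)/\lambda$ degrees of freedom, and $a$ solves the corresponding likelihood equation for the scale.

Three results follow. First, under reflection invariance the CUE is asymptotically normal, with strong or many weak instruments, and the errors need not have any moments. Second, irrelevant instruments can improve the estimator. We give the exact kurtosis threshold for small $\lambda$, and show that at any $\lambda$ the gain can be arbitrarily large. Third, for every $\lambda>0$ there is a model with Gaussian instruments and Gaussian structural errors in which the CUE is consistent if the intercept is estimated and inconsistent if it is partialled out.

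Several ingredients have precedents. Kurtosis enters the higher-order mean squared error of the CUE in Donald, Imbens and Newey (2009), where its effect vanishes in the limit. Hansen, McDonald and Newey (2010) and Sølvsten (2020) deliberately build robust scores into IV estimators. El Karoui et al. (2013) show that high dimension alters the effective score of a regression M-estimator. Our proofs combine leave-one-out arguments from random matrix theory (Silverstein and Bai, 1995) with the sign-flip device of Boot and Ligtenberg (2023). We apply that device to the instruments, so that it remains available at false parameter values.

**Structure.** Section 2 gives the assumptions, the limiting objective function and the distribution of the CUE. Section 3 discusses efficiency, power and partialling out. Section 4 concludes. Proofs are in Appendix A.

**Notation.** $D_u$ is the diagonal matrix formed from a vector $u$. For a square matrix $A$, $D_A$ is its diagonal part and $\dot A=A-D_A$. We write $\iota$ for a vector of ones, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The index $i$ is dropped inside expectations. $C$ is a positive constant that may change from line to line.

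## 2 Continuous updating with many instruments

Let $y_i=x_i'\beta_0+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and instruments $z_i\in\mathbb R^k$. With $e_i(\beta)=y_i-x_i'\beta$, define

$$V(\beta)=Z(Z'D_e^2Z)^{-1}Z',\qquad P(\beta)=D_eVD_e,\qquad Q(\beta)=\frac1n\iota'P(\beta)\iota .$$

The AR statistic is $nQ(\beta)$. The CUE $\hat\beta$ minimizes $Q$ over a compact box $\mathcal B$ with $\beta_0$ in its interior.

### 2.1 Assumptions on the instruments

**Assumption 1.**

(a) $z_i=A_n(w_i',\tau_i\xi_i')'$ for a nonsingular matrix $A_n$. The vectors $(y_i,x_i,w_i,\tau_i)$ are i.i.d. with a fixed law, where $w_i\in\mathbb R^q$ and $\tau_i\in\mathbb R$. Independently of them, the entries of the vectors $\xi_i\in\mathbb R^{k-q}$ are i.i.d. from a fixed symmetric subgaussian law with unit variance.

(b) $k/n\to\lambda\in(0,1)$.

(c) $\mathrm E[ww']$ is nonsingular, and $\mathrm P(\tau e(\beta)=0)=0$ for every $\beta\in\mathcal B$.

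(d) $L=1+\|x\|+\|w\|+|\tau|+|\varepsilon|/(1+|\tau\varepsilon|)$ has finite moments of all orders.

The researcher observes $z_i$ and need not know $A_n$, $w_i$, $\tau_i$ or $q$. If $|\tau|$ is bounded away from zero, part (d) places no restriction on $\varepsilon$. Part (a) is substantive: it excludes, for example, dummies for groups of bounded size. It does cover two standard designs.

**Example 1 (Gaussian instruments).** Let $z_i\sim N(0,\Sigma_n)$ with arbitrary nonsingular $\Sigma_n$. Suppose that $(y_i,x_i)$ depends on $z_i$ through a fixed number of linear indices, with a joint law that does not vary with $n$. This allows a dense first stage and heteroskedasticity in the indices. A linear transformation gives part (a) with $\tau_i=1$, and a constant can be added to $w_i$.

**Example 2 (Interacted instruments).** The simulations of Hausman et al. (2012) and Boot and Ligtenberg (2023) use the instruments $1,\tilde z_i,\dots,\tilde z_i^4$ and $\tilde z_iD_{ij}$, with independent Bernoulli(1/2) variables $D_{ij}$. Take $w_i=(1,\tilde z_i,\dots,\tilde z_i^4)'$, $\tau_i=\tilde z_i$ and $\xi_{ij}=2D_{ij}-1$.

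### 2.2 The limiting objective function

For each $\beta$, let $a=a(\beta)>0$ be the unique solution of

$$\mathrm E\left[\frac{a\tau^2e^2}{1+a\tau^2e^2}\right]=\lambda. \tag{1}$$

Define

$$\omega=\frac1{1+a\tau^2e^2},\qquad \psi(e)=\frac{e}{1+a\tau^2e^2},\qquad m(\beta)=\mathrm E[w\psi(e)],\qquad H(\beta)=\mathrm E[\omega e^2ww'],$$

and

$$Q^*_\lambda(\beta)=\lambda+m(\beta)'H(\beta)^{-1}m(\beta).$$

**Theorem 1.** *Under Assumption 1, for every integer $j\ge0$ and every $\epsilon>0$,*

$$\sup_{\beta\in\mathcal B}\big\|\nabla^jQ(\beta)-\nabla^jQ^*_{k/n}(\beta)\big\|=O_p(n^{-1/2+\epsilon}).$$

*Proof.* See Appendix A.2.

To interpret the limit, let $\tau=1$ and set $\nu=(1-\lambda)/\lambda$ and $\varsigma^2=1/(\nu a)$. Up to a constant, the Student-t log density with $\nu$ degrees of freedom and scale $\varsigma$ is

$$-\log\varsigma-\frac{\nu+1}2\log\left(1+\frac{e^2}{\nu\varsigma^2}\right).$$

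Its location score is proportional to $\psi(e)$, and its expected scale score vanishes exactly when (1) holds. The number of instruments thus selects the degrees of freedom. Few instruments give the Gaussian score, and $k=n/2$ gives the Cauchy score.

Theorem 1 does not assume symmetric errors, and it shows why symmetry matters. The moment condition that the CUE actually uses is $\mathrm E[w\psi(\varepsilon)]=0$, which does not follow from $\mathrm E[\varepsilon|z]=0$.

### 2.3 The estimator under reflection invariance

From here on, quantities without an argument are evaluated at $\beta_0$. Let $\psi_1=\omega(2\omega-1)$ be the derivative of $\psi$ for fixed $a$, and let $\Gamma=\mathrm E[\psi_1(\varepsilon)wx']$.

**Assumption 2.** (a) Conditional on $(w,\tau)$, $\varepsilon$ and $-\varepsilon$ have the same distribution. (b) $m(\beta)\ne0$ for $\beta\in\mathcal B\setminus\{\beta_0\}$, and $\Gamma$ has rank $p$.

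The dependence between $x$ and $\varepsilon$ is otherwise unrestricted. The following sufficient condition covers conditionally Gaussian errors with any heteroskedasticity in $(w,\tau)$, also after adding independent Cauchy noise to $\varepsilon$.

**Lemma 1.** *Let Assumption 1 hold, and let $x=\Pi'w+\eta$ with $\operatorname{rank}\Pi=p$. Suppose that, conditional on $(w,\tau)$, the vector $(\varepsilon,\eta)$ is symmetric around zero and $\varepsilon+\eta'\delta$ has a unimodal density for every $\delta$. Then Assumption 2 holds for every $\lambda$.*

*Proof.* See Appendix A.4.

To state the variance, define

$$v=\omega(1-\omega),\qquad d=\Gamma'H^{-1}w,\qquad \rho=\frac{\mathrm E[\tau^2\omega^2\varepsilon x]}{\mathrm E[\tau^2\omega^2\varepsilon^2]},\qquad \tilde x=x-\rho\varepsilon,\qquad B=\Gamma'H^{-1}\Gamma,$$

and

$$\Omega=B+\mathrm E\big[a\tau^2\omega^2(1-2v)\tilde x\tilde x'\big]-\mathrm E\big[v(2\omega-1)(xd'+dx')\big]. \tag{2}$$

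We estimate $B$ by $\hat B=\frac12\nabla^2Q(\hat\beta)$ and $\Omega$ by $\hat\Omega=\hat\Omega(\hat\beta)$, where

$$\hat\Omega(\beta)=\frac1n\check X'(\dot V-D_P\dot V-\dot VD_P)\check X+\frac1n\sum_iV_{ii}(1-P_{ii})(1-2\hat v_i)(x_i-\hat\rho e_i)(x_i-\hat\rho e_i)'.$$

Here $\check X=(I-2D_P)X$, $\hat v_i=P_{ii}(1-P_{ii})$ and $\hat\rho=\sum_iV_{ii}(1-P_{ii})e_ix_i/\sum_i\hat v_i$. These estimators use only $(y,X,Z)$.

**Theorem 2.** *Under Assumptions 1 and 2, $B$ and $\Omega$ are positive definite, $\hat B\to_pB$, $\hat\Omega\to_p\Omega$, and*

$$\sqrt n(\hat\beta-\beta_0)\to_dN(0,B^{-1}\Omega B^{-1}).$$

*Proof.* See Appendix A.3.

The proof splits the score into two asymptotically independent parts. The first is $n^{-1/2}\sum_id_i\psi(\varepsilon_i)$, the estimating equation of a Student-t IV estimator with instrument $d_i$. The second is a quadratic form in random signs, which is the cost of the additional instruments.

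### 2.4 Extension: many weak instruments

Because Theorem 1 has a rate, the first stage may be allowed to vanish.

**Corollary 1.** *Let $x_i=\pi_n\Pi'w_i+\eta_i$, where $\pi_n\to0$ and $n^{1/4-\epsilon}\pi_n\to\infty$ for some $\epsilon>0$. Suppose that $\mathrm E[\eta\eta']$ is nonsingular and that the conditions of Lemma 1 hold when $\pi_n$ is replaced by one. Define $B$ in that model, and let $\Omega_0$ be the middle term of (2) with $\eta$ in place of $x$. Then*

$$\sqrt n\,\pi_n^2(\hat\beta-\beta_0)\to_dN(0,B^{-1}\Omega_0B^{-1}),\qquad n(\hat\beta-\beta_0)'\hat B\hat\Omega^{-1}\hat B(\hat\beta-\beta_0)\to_d\chi^2(p).$$

*Proof.* See Appendix A.4.

The same Wald statistic therefore applies in both regimes. Up to a factor $n^{2\epsilon}$, the rate condition is the requirement $n\pi_n^2/\sqrt k\to\infty$ that marks the boundary of weak identification in Mikusheva and Sun (2022).

## 3 Implications for efficiency and power

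### 3.1 Irrelevant instruments can improve the estimator

Let $p=q=1$, $\tau=1$ and $x=\mu w+\eta$. Suppose that $\mathrm Ew=0$, $\mathrm Ew^2=1$, and $(\varepsilon,\eta)$ is independent of $w$. All instruments except $w$ are then pure noise. With $\sigma^2=\mathrm E\varepsilon^2$, the bound of Chamberlain (1987) for the restriction $\mathrm E[\varepsilon|z]=0$ is $\sigma^2/\mu^2$. It is attained by IV with $w$ as the only instrument. Write $\Sigma(\lambda)=\Omega/B^2$ for the variance of the CUE.

**Corollary 2.** *Consider this model under the conditions of Lemma 1.*

*(a) Let $\kappa=\mathrm E\varepsilon^4/\sigma^4<\infty$ and $\sigma_\perp^2=\mathrm E\eta^2-(\mathrm E\varepsilon\eta)^2/\sigma^2$. As $\lambda\downarrow0$,*

$$\Sigma(\lambda)=\frac{\sigma^2}{\mu^2}\left\{1+\lambda\left(5+\frac{\sigma_\perp^2}{\mu^2}-\kappa\right)+o(\lambda)\right\}.$$

*(b) For every $\lambda\in(0,1)$ and $\mu\neq0$, the infimum of $\Sigma(\lambda)/(\sigma^2/\mu^2)$ over error distributions with all moments finite is zero.*

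*Proof.* See Appendix A.4.

Adding a small fraction of noise instruments thus beats the bound when $\kappa>5+\sigma_\perp^2/\mu^2$, and does worse than the bound when the inequality is reversed. There is no contradiction, because the bound does not use symmetry. The extra instruments lead the CUE to exploit symmetry without being designed to do so. With Cauchy errors, IV based on $w$ alone is inconsistent, while the CUE with noise instruments converges at rate $\sqrt n$.

### 3.2 Local power of the many moment AR test

Boot and Ligtenberg (2023) base their test on $\mathrm{AR}^*(\beta)=(nQ(\beta)-k)/(2\sum_{i\ne j}P_{ij}^2)^{1/2}$. Our results give its local power function.

**Corollary 3.** *Under Assumptions 1 and 2, for every fixed $\delta\in\mathbb R^p$,*

$$\mathrm{AR}^*(\beta_0+n^{-1/4}\delta)\to_dN\left(\frac{\delta'B\delta}{\sqrt{2\mathrm E[v]}},\,1\right).$$

*Proof.* See Appendix A.4.

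The noncentrality depends on the errors only through $\omega$, which discounts large residuals. In Example 1, it stays positive with Cauchy errors.

### 3.3 Partialling out the intercept

It is common to demean all variables and drop the intercept. Boot and Ligtenberg (2023) argue that this does not affect their null distribution. Away from the true parameter it can change the objective function at first order.

Consider the homoskedastic model

$$y_i=\alpha_0+x_i\beta_0+\varepsilon_i,\qquad x_i=\pi'z_i+\gamma\varepsilon_i+u_i, \tag{3}$$

where $z_i\sim N(0,\Sigma_n)$, $\varepsilon_i\sim N(0,1)$ and $u_i$ are independent, and $\pi'\Sigma_n\pi=\mu^2$ is fixed. Let $u_i$ have mean zero, a log-concave density and $\mathrm Eu^3\ne0$. A centered exponential variable is an example. Let $Q^c$ be the CU objective function computed from demeaned $(y_i,x_i,z_i)$, and let $\hat\beta^c$ be its minimizer over $\mathcal B$.

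**Theorem 3.** *In model (3), let $k/n\to\lambda\in(0,1)$. There are $\mu_0>0$ and a fixed $\beta_1\ne\beta_0$ such that the following hold for all $0<\mu<\mu_0$.*

*(a) The CUE of $(\alpha_0,\beta_0)$ with instruments $(1,z_i')'$ is consistent and asymptotically normal.*

*(b) $\mathrm P(|\hat\beta^c-\beta_0|>c_0)\to1$ for some $c_0>0$.*

*(c) $\mathrm P(nQ^c(\beta_1)<k)\to1$.*

*Proof.* See Appendix A.5.

By (c), both the conventional and the many moment AR test have power tending to zero at $\beta_1$ at the usual significance levels. This happens although the concentration parameter is of order $n$.

The reason is that demeaning centers the residuals, whereas the objective function depends on $\psi(e)$. At a false value of $\beta$, the residual inherits the skewness of the regressor, so that $\mathrm E\psi(e)\ne0$. The proof shows that, as $\mu\to0$, the limit of $Q^c$ approaches $\lambda-a(\mathrm E\psi(e))^2/(1-\lambda)$. This lies below the value $\lambda$ attained at $\beta_0$.

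## 4 Conclusion

With proportionally many instruments, the CU weighting matrix turns the CUE into a Student-t estimator whose degrees of freedom are set by $k/n$. Under reflection invariance this gives asymptotic normality, feasible standard errors and protection against heavy tails. It also means that the intercept should be kept as a parameter and as an instrument. Our results are for linear models with the random instruments of Assumption 1. We do not characterize the fixed designs for which the CUE is consistent.

## References

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62, 657–681.

Boot, T. and Ligtenberg, J. W. (2023). Identification- and many moment-robust inference via invariant moment conditions. arXiv:2303.07822.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34, 305–334.

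de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 261–277.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2009). Choosing instrumental variables in conditional moment restriction models. *Journal of Econometrics*, 152, 28–36.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14, 1837–1926.

Hansen, C., McDonald, J. B. and Newey, W. K. (2010). Instrumental variables estimation with flexible distributions. *Journal of Business & Economic Statistics*, 28, 13–25.

Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics*, 14, 262–280.

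Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quantitative Economics*, 3, 211–255.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89, 2663–2686.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77, 687–719.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 1707–1739.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82), 1–9.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 175–192.

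Sølvsten, M. (2020). Robust estimation with many instruments. *Journal of Econometrics*, 214, 495–512.

Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: General theory and applications to causal inference. arXiv:2505.07295.

## Appendix A Proofs

### A.1 Preliminary results

An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-N})$ for every $N$. Following Erdős, Knowles and Yau (2013), we write $Y\prec b_n$ or $Y=O_\prec(b_n)$ if $|Y|\le n^\epsilon b_n$ w.o.p. for every $\epsilon>0$. Such bounds are uniform in $i$ and $\beta$, and they survive union bounds over polynomially many events. By Assumption 1(d), $\max_iL_i\prec1$.

Put $f=\tau e$ and $s=(1+f^2)^{1/2}$. A function of one observation $(y,x,w,\tau)$ has *order $j$* if it is bounded in absolute value by $CL^Cs^j$. Since $t\mapsto t/(1+|\tau|t)$ is increasing and subadditive on $[0,\infty)$, we have $|e|\le CLs$ on $\mathcal B$. So $e$ and $f$ have order 1, while $\omega$ and $v$ have order $-2$. By Rosenthal's inequality, the sample average of a function of order 0 equals its mean plus $O_\prec(n^{-1/2})$.

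The left side of (1) increases from 0 to 1 in $a$, with derivative $\mathrm E[f^2\omega^2]>0$. All derivatives of $\omega$, $e\omega$ and $e^2\omega$ in $(a,\beta)$ have order 0, locally uniformly in $a$. Hence $a$, $m$ and $H$ are smooth in $(\beta,\lambda)$. By compactness, $a$ and the eigenvalues of $H$ are bounded and bounded away from zero. In statements with a rate, population quantities are evaluated at $k/n$ in place of $\lambda$. By continuity, this does not affect any limit.

We use three published results.

- **(F1)** Consider an $N\times N'$ matrix with entries distributed as those of $\xi_i$, where $N'/N$ is bounded away from one from below. Its singular values lie in $[\sqrt N/C,C\sqrt N]$, except with probability exponentially small in $N$ (Rudelson and Vershynin, 2009).
- **(F2)** If $\xi$ has independent, standardized, uniformly subgaussian entries and is independent of $A$, then $|\xi'A\xi-\operatorname{tr}A|\prec\|A\|_F$ (Rudelson and Vershynin, 2013).
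- **(F3)** Let $r$ be a vector of independent Rademacher variables, and let $A$ be symmetric with zero diagonal. If $\|A\|/\sqrt n\to0$ and $2\|A\|_F^2/n\to\sigma^2$, then $r'Ar/\sqrt n\to_dN(0,\sigma^2)$ (de Jong, 1987; for $\sigma=0$, use Chebyshev's inequality).

Since $V$ does not depend on $A_n$, take $Z=(W,D_\tau\Xi)$, where $W$ and $\Xi$ have rows $w_i'$ and $\xi_i'$. Define

$$S=\Xi'D_f^2\Xi,\qquad R=\Xi S^{-1}\Xi',\qquad P_0=D_fRD_f,\qquad M=I-P_0,$$

and

$$\mathcal G=\begin{pmatrix}M&D_fR\\RD_f&-R\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}D_s&0\\0&I\end{pmatrix}.$$

We write $\partial$ for a directional derivative in $\beta$.

**Lemma 2.** *W.o.p., simultaneously for all $\beta\in\mathcal B$,*

$$\|S^{-1}\|\le C/n,\qquad \|S^{-1}\Xi'D_s^2\|\le C/\sqrt n,\qquad \|MD_s\|\le C.$$

*The same holds with any one observation deleted. Moreover, $\sup_\beta\|\mathcal D(\partial^j\mathcal G)\mathcal D\|\prec1$ for all derivatives of order $j\ge0$.*

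*Proof.* By Assumption 1(c) and compactness, there are $c_0,C_0>0$ such that, for all $\beta\in\mathcal B$,

$$\mathrm P(|f|<2c_0)\le(1-\lambda)/4,\qquad \mathrm P(|f|>C_0-1)\le\lambda/4.$$

At each point of a $1/n$-net of $\mathcal B$, let $J_1=\{i:|f_i|\ge2c_0\}$ and $J_2=\{i:|f_i|>C_0-1\}$. These sets are independent of $\Xi$. By Hoeffding's inequality, $|J_1|\ge(1+\lambda)n/2$ and $|J_2|\le(k-q)/2$ w.o.p. By (F1), w.o.p. the smallest singular values of the row submatrix $\Xi_{J_1}$ and of $\Xi_{J_2}'$ exceed $\sqrt n/C$, and $\|\Xi\|\le C\sqrt n$.

Since $\max_i\|\nabla f_i\|\prec1$, every $\beta$ within $1/n$ of the net point has $|f_i|\ge c_0$ on $J_1$ and $|f_i|\le C_0$ off $J_2$. Hence $S\succeq c_0^2\Xi_{J_1}'\Xi_{J_1}$, which gives the first bound.

For a unit vector $u$, we have $\|MD_fu\|=\min_g\|D_f(u-\Xi g)\|$, with minimizer $\hat g=S^{-1}\Xi'D_f^2u$. The minimum norm solution of $\Xi_{J_2}g=u_{J_2}$ has $\|g\|\le C/\sqrt n$. Using it as a trial value gives $\|MD_fu\|\le C_0\|u-\Xi g\|\le C$. Restricting the optimal residual to $J_1$ then gives $\|u_{J_1}-\Xi_{J_1}\hat g\|\le C/c_0$, so that $\|\hat g\|\le C/\sqrt n$. As $s^2=1+f^2$, the second and third bounds follow. Deleting an observation does not affect the argument.

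The three bounds imply $\|\mathcal D\mathcal G\mathcal D\|\le C$. Direct differentiation gives

$$\partial\mathcal G=-\mathcal G\mathcal E\mathcal G,\qquad \mathcal E=\begin{pmatrix}0&D_{\partial f}\\D_{\partial f}&0\end{pmatrix}. \tag{A.1}$$

Here $\mathcal E$ does not depend on $\beta$, and $\|\mathcal E\|\prec1$. Iterating (A.1) and using $\|\mathcal D^{-1}\|\le1$ proves the last claim. ∎

**Lemma 3.** *At each $\beta\in\mathcal B$,*

$$M_{ii}=\omega_i\{1+O_\prec(n^{-1/2})\},\qquad R_{ii}=a\omega_i\{1+O_\prec(n^{-1/2})\}. \tag{A.2}$$

*If $u$ is a function of one observation such that $uf^2$ has order 4, then*

$$\sum_{j\ne i}P_{0,ij}^2u_j=v_i\left\{\frac{\mathrm E[vu]}{\mathrm E[v]}+O_\prec(n^{-1/2})\right\}. \tag{A.3}$$

*Proof.* Let $S_{(i)}=S-f_i^2\xi_i\xi_i'$ and $a_i=\xi_i'S_{(i)}^{-1}\xi_i$. The Sherman–Morrison formula gives

$$M_{ii}=\frac1{1+a_if_i^2},\qquad R_{ij}=M_{ii}\,\xi_i'S_{(i)}^{-1}\xi_j .$$

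By (F2) and Lemma 2, $a_i=\operatorname{tr}S_{(i)}^{-1}+O_\prec(n^{-1/2})$. The matrix $S_{(i)}^{-1}-S^{-1}$ has rank at most one and norm at most $C/n$. Therefore $\max_ia_i-\min_ia_i\prec n^{-1/2}$.

The function $F_n(t)=n^{-1}\sum_itf_i^2/(1+tf_i^2)$ is increasing. Since $\operatorname{tr}P_0=k-q$,

$$F_n(\min_ia_i)\le(k-q)/n\le F_n(\max_ia_i).$$

The mean of $F_n$ equals $k/n$ at $t=a$ and has slope bounded away from zero near $a$. By Hoeffding's inequality, w.o.p.

$$F_n(a-n^{-1/2+\epsilon})<(k-q)/n<F_n(a+n^{-1/2+\epsilon}).$$

Hence $a_i=a+O_\prec(n^{-1/2})$, which gives (A.2).

For (A.3), the left side equals $f_i^2M_{ii}^2\,\xi_i'T_{(i)}\xi_i$, where

$$T_{(i)}=S_{(i)}^{-1}\Big(\sum_{j\ne i}u_jf_j^2\xi_j\xi_j'\Big)S_{(i)}^{-1}.$$

Let $T$ be the same matrix without deletion. The second bound of Lemma 2 gives $\|T\|,\|T_{(i)}\|\prec1/n$, and $T-T_{(i)}$ has rank at most three. By (F2), (A.2) and $v=af^2\omega^2$,

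$$\sum_{j\ne i}P_{0,ij}^2u_j=v_i\{a^{-1}\operatorname{tr}T+O_\prec(n^{-1/2})\},\qquad \operatorname{tr}T\prec1.$$

Average this over $i$. As $P_0$ is a projector, the left side becomes $n^{-1}\sum_ju_jP_{0,jj}M_{jj}=\mathrm E[vu]+O_\prec(n^{-1/2})$. Thus $a^{-1}\operatorname{tr}T=\mathrm E[vu]/\mathrm E[v]+O_\prec(n^{-1/2})$. ∎

### A.2 Proof of Theorem 1

Define $V_0=D_\tau RD_\tau$ and $\tilde W=W-D_\tau RD_fD_eW$, so that $D_e\tilde W=MD_eW$. Let

$$\hat m=n^{-1}W'D_eM\iota,\qquad \hat H=n^{-1}W'D_eMD_eW.$$

Partitioned inversion gives

$$V=V_0+n^{-1}\tilde W\hat H^{-1}\tilde W',\qquad Q=n^{-1}\iota'P_0\iota+\hat m'\hat H^{-1}\hat m. \tag{A.4}$$

**Lemma 4.** *Let each of $t$ and $t^*$ be either $e(\beta)$ or a function of order 0 that does not depend on $\beta$. Uniformly on $\mathcal B$, the differences $\hat m-m$, $\hat H-H$ and*

$$n^{-1}t'Vt^*-\mathrm E[a\tau^2\omega tt^*]-\mathrm E[\omega tw']H^{-1}\mathrm E[\omega wt^*]$$

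*are $O_\prec(n^{-1/2})$. So are their derivatives of any fixed order.*

*Proof.* Consider a form $n^{-1}u'\mathcal Gu^*$. Suppose that the upper halves of $u$ and $u^*$ have order 1, the lower halves have order 0, and both vectors are affine in $\beta$ with slopes of order 0. Up to constants and ordinary sample averages, the entries of $\hat H$, $n^{-1}t'\tilde W$ and $n^{-1}t'V_0t^*$ are all of this type. For $t=e$, use $e'\tilde W=\iota'MD_eW$, $e'V_0e=n-\iota'M\iota$ and $V_0e=D_\tau RD_f\iota$.

Replace each $\xi_i$ by $r_i\xi_i$, with independent Rademacher signs $r_i$. This leaves the law of the data unchanged and multiplies entry $(i,j)$ of each block of $\mathcal G$ by $r_ir_j$. The terms with $i\ne j$ are therefore distributed as $n^{-1}(r'Ar-\operatorname{tr}A)$, where $\|A\|\prec1$ by Lemma 2. By (F2), they are $O_\prec(n^{-1/2})$.

By (A.2), the terms with $i=j$ equal averages of functions of order 0, up to $O_\prec(n^{-1/2})$. Using $af^2\omega=1-\omega$, at each $\beta$ we obtain

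$$\hat H=H+O_\prec(n^{-1/2}),\qquad n^{-1}t'\tilde W=\mathrm E[\omega tw']+O_\prec(n^{-1/2}),$$

$$n^{-1}t'V_0t^*=\mathrm E[a\tau^2\omega tt^*]+O_\prec(n^{-1/2}).$$

By Lemma 2, all derivatives of these forms are uniformly $O_\prec(1)$, and those of their limits are bounded. A union bound over a $1/n$-net therefore makes the three estimates uniform in $\beta$.

For derivatives we use the Landau–Kolmogorov inequality. On a fixed interval and for small $h>0$,

$$\sup|g'|\le C_N\big(h^{-1}\sup|g|+h^{N-1}\sup|g^{(N)}|\big).$$

Apply it along a coordinate of $\mathcal B$ to the difference $g$ between a form and its limit, with $h=n^{-1/(2N)}$. This gives $\sup|g'|\prec n^{-1/2+1/(2N)}$ for every $N$, and hence $\sup|g'|\prec n^{-1/2}$. Iterate for higher derivatives. The lemma now follows from (A.4), since $\hat m=n^{-1}\tilde W'e$ and $H$ is uniformly positive definite. ∎

Theorem 1 is the case $t=t^*=e$, because $Q=e'Ve/n$ and $\mathrm E[a\tau^2\omega e^2]=k/n$. ∎

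### A.3 Proof of Theorem 2

The next two lemmas do not use Assumption 2(b).

**Lemma 5.** *Under Assumptions 1 and 2(a), $\frac12\sqrt n\,\nabla Q(\beta_0)\to_dN(0,\Omega)$, and $\Omega\succeq\mathrm E[\psi(\varepsilon)^2dd']$.*

*Proof.* Let $\partial$ be the derivative at $\beta_0$ in a direction $\theta$. Both $\psi$ and its derivative with respect to $a$ are odd in $\varepsilon$. Hence $m=0$ and $\partial m=-\Gamma\theta$. Define

$$b_i=-x_i'\theta/\varepsilon_i,\qquad c_i=-\varepsilon_id_i'\theta.$$

By (A.4) and Lemma 4,

$$n\,\partial Q=\iota'K\iota+O_\prec(1),\qquad K=\partial P_0+D_cM+MD_c.$$

By (A.1), $\partial P_0=MD_bP_0+P_0D_bM$. By Lemma 2, $\|K\|\prec1$. We treat the diagonal and off-diagonal parts of $K$ separately.

*Diagonal part.* Since $\operatorname{tr}P_0$ is constant, $\operatorname{tr}K=2\sum_ic_iM_{ii}$. Condition on all $(|\varepsilon_i|,w_i,\tau_i,\xi_i)$. This fixes the $M_{ii}$ and leaves the signs of the $c_i$ independent and symmetric. By (A.2), $\sum_ic_i(M_{ii}-\omega_i)$ has conditional mean zero and conditional variance $O_\prec(1)$. Therefore

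$$\frac{\operatorname{tr}K}{2\sqrt n}=\frac1{\sqrt n}\sum_ic_i\omega_i+o_p(1)\to_dN(0,\mathrm E[\omega^2c^2]). \tag{A.5}$$

*Off-diagonal part.* Symmetry gives $\mathrm E[vc]=0$, and the definition of $\rho$ gives $\mathrm E[vb]/\mathrm E[v]=-\rho'\theta$. Put

$$\tilde b=b+\rho'\theta=-\tilde x'\theta/\varepsilon.$$

With $g=b+c$, we have the Frobenius-orthogonal decomposition

$$K=MD_gP_0+P_0D_gM+2MD_cM.$$

The functions $bf^2$ and $cf^2$ have order 4, while $vb^2$ and $vc^2$ have order 0. Lemma 3 therefore yields

$$\frac1n\|MD_gP_0\|_F^2=\frac1n\sum_ig_i^2M_{ii}P_{0,ii}-\frac1n\sum_{i\ne j}g_ig_jP_{0,ij}^2\to_p\mathrm E[v(\tilde b+c)^2],$$

$$\frac1n\|MD_cM\|_F^2=\frac1n\sum_ic_i^2M_{ii}^2+\frac1n\sum_{i\ne j}c_ic_jP_{0,ij}^2\to_p\mathrm E[\omega^2c^2],$$

$$K_{ii}=2b_iM_{ii}P_{0,ii}-2\sum_{j\ne i}P_{0,ij}^2b_j+2c_iM_{ii}=2(v_i\tilde b_i+\omega_ic_i)+O_\prec(n^{-1/2}).$$

Subtracting $\sum_iK_{ii}^2$ from $\|K\|_F^2$ gives $\|\dot K\|_F^2/n\to_p2\sigma_K^2$, where

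$$\sigma_K^2=\mathrm E\big[v\{(1-2v)\tilde b^2-2(2\omega-1)\tilde bc+c^2\}\big].$$

Flipping the signs of the $\xi_i$ shows that $(\sum_ic_i\omega_i,\ \iota'\dot K\iota)$ has the same law as $(\sum_ic_i\omega_i,\ r'\dot Kr)$. Apply (F3) conditionally on the data, along almost surely convergent subsequences. Then $r'\dot Kr/(2\sqrt n)$ has the nonrandom conditional limit law $N(0,\sigma_K^2)$, and so is asymptotically independent of (A.5).

*The variance.* The total variance is $\mathrm E[\omega^2c^2]+\sigma_K^2$. We have

$$\omega^2+v=\omega,\qquad \mathrm E[\omega c^2]=\theta'B\theta,\qquad v\tilde b^2=a\tau^2\omega^2(\tilde x'\theta)^2,\qquad \tilde bc=(\tilde x'\theta)(d'\theta).$$

By symmetry, $\tilde x$ can be replaced by $x$ in the expectation of the cross term. The total variance is therefore $\theta'\Omega\theta$, and the Cramér–Wold theorem gives the limit law. Since $\sigma_K^2\ge0$, we also have $\theta'\Omega\theta\ge\mathrm E[\omega^2c^2]=\mathrm E[\psi(\varepsilon)^2(d'\theta)^2]$. ∎

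**Lemma 6.** *Let Assumptions 1 and 2(a) hold, and let $\beta_n-\beta_0=O_p(n^{-\epsilon})$ for some $\epsilon>0$. Then $\hat\Omega(\beta_n)\to_p\Omega$ and $n^{-1}\sum_i\hat v_i(\beta_n)\to_p\mathrm E[v]$.*

*Proof.* Lemma 2 gives $\|\tilde W\|+\|D_e\tilde W\|\prec\sqrt n$ uniformly in $\beta$. By (A.4), the matrices $V-V_0$, $(V-V_0)D_e$ and $P-P_0$ have rank at most $q$ and norm $O_\prec(1)$. In particular, $V$, $VD_e$ and $P$ have norm $O_\prec(1)$. Identity (A.1) also holds with $(I-P,V,e)$ in place of $(M,R,f)$, so their first derivatives have norm $O_\prec(1)$ as well.

Expand the products in $\hat\Omega(\beta)$ and use $V_{ii}e_i^2=P_{ii}$. This writes $\hat\Omega(\beta)$ as a rational function of finitely many averages. Each is built from $X$, $V$ and the diagonals of $V$, $VD_e$ and $P$, and each has gradient $O_\prec(1)$. The only denominator is $n^{-1}\sum_i\hat v_i$. It therefore suffices to find the limits of these averages at $\beta_0$.

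By (A.2) and the rank bound, the three diagonals are within Euclidean distance $O_\prec(1)$ of the vectors with entries $a\tau_i^2\omega_i$, $a\tau_i^2\omega_i\varepsilon_i$ and $1-\omega_i$. Substituting these vectors changes each average by $O_\prec(n^{-1/2})$. Thus $n^{-1}\sum_i\hat v_i\to_p\mathrm E[v]>0$ and $\hat\rho\to_p\rho$, and the second term of $\hat\Omega$ converges to the middle term of (2).

For $t$ and $t^*$ of order 0, Lemma 4 now gives

$$n^{-1}t'\dot Vt^*\to_p\mathrm E[\omega tw']H^{-1}\mathrm E[\omega wt^*].$$

Taking components of $(2\omega-1)x$ and $(1-\omega)(2\omega-1)x$ for $t$ and $t^*$ gives the other two terms of (2). ∎

Under Assumption 2, $Q^*_\lambda$ has the unique minimizer $\beta_0$, with Hessian $2B\succ0$. Theorem 1 gives $\hat\beta\to_p\beta_0$. It also gives $\nabla^2Q(\bar\beta)\to_p2B$ for every consistent sequence $\bar\beta$. Expanding $\nabla Q(\hat\beta)=0$ around $\beta_0$ and using Lemma 5 yields the limit distribution. Lemma 6 gives $\hat\Omega\to_p\Omega$. Finally, $\mathrm E[\psi(\varepsilon)^2dd']\succ0$ because $\Gamma$ has rank $p$ and $\varepsilon\ne0$ almost surely. ∎

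### A.4 Proofs of Lemma 1 and the corollaries

**Lemma 1.** Assumption 2(a) is immediate. A symmetric unimodal density is a mixture of uniform densities on intervals $[-t,t]$. For $U$ uniform on $[-t,t]$ and $\ell>0$,

$$\mathrm E\psi(U+\ell)=\frac1{2t}\int_{|t-\ell|}^{t+\ell}\psi>0,\qquad \mathrm E\psi_1(U)=\frac{\psi(t)}t>0.$$

The first expectation is odd in $\ell$. For $\delta=\beta_0-\beta\ne0$ and $\ell=w'\Pi\delta$, it follows that

$$\delta'\Pi'm(\beta)=\mathrm E[\ell\,\psi(\varepsilon+\eta'\delta+\ell)]>0.$$

Joint symmetry gives $\mathrm E[\psi_1(\varepsilon)w\eta']=0$. Hence $\Pi'\Gamma=\Pi'\mathrm E[\psi_1(\varepsilon)ww']\Pi\succ0$. ∎

**Corollary 1.** Consider the enlarged model with residual $\varepsilon+\eta'\delta_1+w'\Pi\delta_2$, and mark its quantities by $+$. It satisfies Assumptions 1 and 2(a), and $Q(\beta_0-\delta)=Q^+(\delta,\pi_n\delta)$.

By symmetry, $m^+(\delta_1,0)=0$ for all $\delta_1$ and $\lambda$. Smoothness then implies that $m^+(\delta,\pi_n\delta)/\pi_n\to\Gamma(\delta)\delta$ uniformly with two derivatives. Here $\Gamma(\delta)=\mathrm E[\psi_1(\varepsilon+\eta'\delta)ww']\Pi$, with $a=a^+(\delta,0)$. As in the proof of Lemma 1, $\Gamma(\delta)$ has rank $p$, and $\Gamma(0)=\Gamma$.

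The error in Theorem 1 is $o_p(\pi_n^2)$. So, uniformly in probability and with two derivatives,

$$\pi_n^{-2}\{Q(\beta_0-\delta)-k/n\}\to\delta'\Gamma(\delta)'H^+(\delta,0)^{-1}\Gamma(\delta)\delta.$$

The limit vanishes only at $\delta=0$, where its Hessian is $2B$. Hence $\hat\beta\to_p\beta_0$ and $\hat B/\pi_n^2\to_pB$.

The columns of $\Gamma^+$ that belong to $\eta$ are zero, so the corresponding block of $\Omega^+$ is $\Omega_0$. The chain rule and Lemma 5 give $\frac12\sqrt n\nabla Q(\beta_0)\to_dN(0,\Omega_0)$. Expanding the first-order condition gives the first claim.

Next, $\hat\Omega=(I,\pi_nI)\hat\Omega^+(I,\pi_nI)'$, which converges to $\Omega_0$ by Lemma 6. If $\Omega_0$ were singular, then $\theta'\eta$ would be a constant multiple of $\varepsilon$ for some $\theta\ne0$. A zero multiple contradicts the nonsingularity of $\mathrm E[\eta\eta']$. A nonzero multiple makes some $\varepsilon+\eta'\delta$ degenerate, which is also excluded. The Wald limit follows. ∎

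**Corollary 2.** For (a), rescale $\varepsilon$ so that $\sigma=1$. Dominated convergence gives

$$a=\lambda+o(\lambda),\qquad \Gamma=\mu\{1-3\lambda+o(\lambda)\},\qquad H=1-\kappa\lambda+o(\lambda).$$

Hence $B=\mu^2\{1+(\kappa-6)\lambda+o(\lambda)\}$. The two expectations in (2) equal $\lambda(\mu^2+\sigma_\perp^2)+o(\lambda)$ and $2\lambda\mu^2+o(\lambda)$. Therefore

$$\Sigma(\lambda)=\frac1B+\lambda\frac{\sigma_\perp^2-\mu^2}{\mu^4}+o(\lambda),$$

which is the stated expansion.

For (b), let $\eta\sim N(0,1)$ and $\varepsilon=\eta+u$, where $u$ is an independent Cauchy variable conditioned on $|u|\le\ell$. Convolutions of symmetric unimodal laws are symmetric and unimodal, so Lemma 1 applies for every $\ell\le\infty$. As $\ell\to\infty$, dominated convergence shows that $a$, $B$ and $\Omega$ tend to their values at $\ell=\infty$, where $B>0$ and $\Omega<\infty$. Meanwhile $\sigma^2\to\infty$. ∎

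**Corollary 3.** By (A.4) and Lemma 4, $nQ(\beta_0)-k=\iota'\dot P_0\iota+O_\prec(1)$. By (A.2), $\|\dot P_0\|_F^2/n\to_p\mathrm E[v]$. Sign flips and (F3) give

$$(nQ(\beta_0)-k)/\sqrt n\to_dN(0,2\mathrm E[v]).$$

By Theorem 1 and Lemma 5,

$$\sqrt n\{Q(\beta_0+n^{-1/4}\delta)-Q(\beta_0)\}\to_p\delta'B\delta.$$

Since $\sum_{i\ne j}P_{ij}^2=\sum_i\hat v_i$, Lemma 6 completes the proof. ∎

### A.5 Proof of Theorem 3

With the constant included, Assumption 1 holds for $\tau=1$ and $w=(1,\tilde w)'$, where $\tilde w=\pi'z/\mu\sim N(0,1)$. With $\delta=\beta_0-\beta$, the residual is

$$e=\alpha_0-\alpha+\delta\mu\tilde w+(1+\gamma\delta)\varepsilon+\delta u.$$

*Part (a).* We verify Assumption 2. Its part (a) is immediate. The matrix $\Gamma=\mathrm E[\psi_1(\varepsilon)]\operatorname{diag}(1,\mu)$ is nonsingular. If $\delta=0$ and $\alpha\ne\alpha_0$, then $\mathrm E\psi(e)\ne0$ as in the proof of Lemma 1.

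If $\delta\ne0$, Stein's identity gives $m=(\mathrm E\psi(e),\ \delta\mu\,\mathrm E\psi_1(e))'$. The residual is the sum of a nondegenerate Gaussian variable and an independent log-concave variable. Its density is therefore $\exp(-\phi)$, with $\phi$ smooth and convex. Suppose that $\mathrm E\psi(e)=0$. Integration by parts gives

$$\mathrm E\psi_1(e)=\mathrm E\big[\psi(e)\{\phi'(e)-\phi'(0)\}\big]>0,$$

because $\psi(e)$ has the sign of $e$ and $\phi'$ is nondecreasing and nonconstant. Hence $m\ne0$, and Theorem 2 applies.

*Parts (b) and (c).* Let $Z$ and $V$ include the constant. The demeaned instruments span the vectors $g\in\operatorname{span}Z$ with $\iota'g=0$. The demeaned residual is $e$ evaluated at $\alpha=\bar y-\bar x\beta$, which converges to $\alpha_0$ uniformly on $\mathcal B$. Introducing a Lagrange multiplier $h$,

$$nQ^c=\max_{g\in\operatorname{span}Z,\ \iota'g=0}(2e'g-g'D_e^2g)=\min_h\,(e-h\iota)'V(e-h\iota)=e'Ve-\frac{(e'V\iota)^2}{\iota'V\iota}.$$

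By Lemma 4, the three forms on the right, divided by $n$, converge uniformly. The limit of $\iota'V\iota/n$ is at least $a(1-\lambda)>0$. So $Q^c$ converges uniformly in probability to

$$Q^c_*(\beta)=\min_h\Big\{a\,\mathrm E[\omega(e-h)^2]+\big\|H^{-1/2}\mathrm E[\omega(e-h)w]\big\|^2\Big\},$$

evaluated at $\alpha=\alpha_0$. This function is continuous in $(\beta,\mu)$, including at $\mu=0$. Symmetry of $\varepsilon$ gives $Q^c_*(\beta_0)=\lambda$ for every $\mu$.

At $\mu=0$, the residual is independent of $\tilde w$. The choice $h=\mathrm E\psi(e)/(1-\lambda)$ then minimizes the first term and makes the second zero. Therefore

$$Q^c_*(\beta)=\lambda-\frac{a\{\mathrm E\psi(e)\}^2}{1-\lambda}\qquad\text{at }\mu=0. \tag{A.6}$$

It remains to find $\delta$ with $\mathrm E\psi(e)\ne0$. We use the representation

$$\psi(e)=a^{-1/2}\int_0^\infty\exp(-t)\sin(\sqrt a\,te)\,dt.$$

At $\mu=0$,

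$$\mathrm E\sin(\sqrt a\,te)=\exp\{-at^2(1+\gamma\delta)^2/2\}\,\mathrm E\sin(\sqrt a\,t\delta u).$$

The variable $u$ has mean zero and all moments finite. Expanding the sine gives, as $\delta\to0$,

$$\mathrm E\psi(e)=-\delta^3\,\frac{a_0\,\mathrm Eu^3}{6}\int_0^\infty t^3\exp(-t-a_0t^2/2)\,dt+o(\delta^3),$$

where $a_0=a(\beta_0)>0$. This is nonzero for all small $\delta\ne0$. Fix such a $\delta$ with $\beta_1=\beta_0-\delta\in\mathcal B$.

By (A.6) and continuity in $\mu$, there is $\mu_0>0$ such that $Q^c_*(\beta_1)<\lambda$ for all $\mu<\mu_0$. This proves (c). On a small enough neighborhood of $\beta_0$, the infimum of $Q^c_*$ exceeds $Q^c_*(\beta_1)$. By uniform convergence, $\hat\beta^c$ lies outside that neighborhood with probability tending to one, which proves (b). ∎
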